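\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\rdss}{\mathrm{RDSS}}
\newcommand{\indx}{\mathrm{INDEX}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Exact Asymptotics of the Largest Gap Between Binary
Recoverable Storage and Index Coding on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a directed graph with $n$ vertices, the length of an optimal binary index
code exceeds the redundancy of an optimal binary recoverable distributed
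storage code by at most $\log_2 n+O(1)$. We show that this bound is attained
up to a lower order term. For every $n\ge2$ we construct a directed graph on
which the excess is at least $\log_2 n-17\log_2\log_2 n-O(1)$. The largest gap
in the duality is therefore $(1+o(1))\log_2 n$. The result is for zero-error
binary codes, linear or not, and directed graphs.
\end{abstract}

\section{Introduction}

A distributed storage system has to rebuild a failed server by contacting only
a few others. Locally repairable codes \cite{gopalan} limit the number of
servers contacted. Mazumdar \cite{maz14,maz15} introduced a model in which a
graph prescribes \emph{which} servers may be contacted, and showed that the
resulting problem is approximately dual to index coding on the same graph. For
linear codes the duality is exact \cite{maz14,shanmugam}, and it is also exact
for the limiting rates over large alphabets \cite{gadouleau,arbab}. For general
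codes over a fixed alphabet, it holds up to an additive term that is logarithmic
in the number of servers.

That term comes from a covering argument that applies to every subset of the
Hamming space. The argument ignores the graph, and it uses only the translates
of a single storage code. One may therefore hope to reduce the term. We show
that, for binary codes on directed graphs, not even its leading coefficient
can be reduced.

\subsection{Index coding}

Let $G$ be a directed graph without loops on $\{1,\dots,n\}$, and let $N(i)$ be
the set of out-neighbors of $i$. A broadcaster holds $Y\in\ff_q^n$. Receiver $i$
wants $Y_i$ and already has $Y_{N(i)}$.

\begin{definition}[\cite{baryossef}]
An \emph{index code} of length $\ell$ for $G$ is a map $f:\ff_q^n\to\ff_q^\ell$
such that, for every $i$, the symbol $Y_i$ is a function of $f(Y)$ and
$Y_{N(i)}$. The least such $\ell$ is $\indx_q(G)$.
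\end{definition}

The work closest to ours is that of Alon, Hassidim, Lubetzky, Stav and Weinstein
\cite{alon}. In their language, an index code is a coloring of the
\emph{confusion graph}, and the loss in the duality is, up to rounding, the
logarithm of the ratio of its chromatic number to its fractional chromatic
number. For binary messages this ratio is $O(n)$ by a theorem of Lov\'asz
\cite{lovasz}. In a more general model, where several receivers may want the
same bit, they used Kneser graphs to make the ratio $\Omega(\sqrt{\log n})$.
This is a loss of $\Omega(\log\log n)$ bits, and it is the largest published
separation that we know of. We obtain a ratio of $\Omega(n/\log^{17}n)$, with
one receiver for each bit.

\subsection{Organization}

Section~\ref{sec:rdss} recalls the storage model and the duality, and states
our main theorem. Section~\ref{sec:proof} derives the theorem from two lemmas
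and then proves them. The first lemma is a lower bound for covering a product
space by boxes, and the second realizes this covering problem by a graph.
Section~\ref{sec:ext} extends the result to storage codes of a prescribed
dimension and remarks on what is left open.

\section{Recoverable distributed storage and the duality gap}\label{sec:rdss}

Now regard the vertices of $G$ as servers, each of which stores one symbol.

\begin{definition}[\cite{maz14}]
A set $I\subseteq\ff_q^n$ is a \emph{recoverable distributed storage system
(RDSS) code} for $G$ if there are functions $f_1,\dots,f_n$ with
$X_i=f_i(X_{N(i)})$ for all $X\in I$ and all $i$. The largest value of
$\log_q|I|$ is $\rdss_q(G)$.
\end{definition}

The inputs that an index code maps to a given codeword form an RDSS code. This
gives the first inequality below. The second is obtained by covering $\ff_q^n$
with translates of an optimal RDSS code.

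\begin{theorem}[{\cite[Thm.~1]{maz14}}; see also \cite{alon,gadouleau}]\label{thm:old}
Let $k=\rdss_q(G)$. Then
\[
n-k\le\indx_q(G)\le\big\lceil n-k+\log_q\min\{n\ln q,\,1+k\ln q\}\big\rceil .
\]
\end{theorem}

From here on $q=2$. Define
\[
\gap(G)=\indx_2(G)-\big(n-\rdss_2(G)\big).
\]
By Theorem~\ref{thm:old}, $0\le\gap(G)\le\log_2n+O(1)$. The example given in
\cite{maz14} is the pentagon, whose gap is $\log_25-2\approx0.32$.

\subsection{The largest possible gap}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for every $n\ge2$, some directed
graph $G$ on $n$ vertices satisfies
\[
\indx_2(G)\ge n-\rdss_2(G)+\log_2n-17\log_2\log_2n-c_0 .
\]
Hence the maximum of $\gap(G)$ over directed graphs on $n$ vertices is
$(1+o(1))\log_2n$. The graph can be chosen so that $|N(i)|=O(\log n)$ for all
$i$, and every connected component has $O(\log^{14}n)$ vertices.
\end{theorem}

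Our graph consists of many copies of a small graph, so that an index code gives
a covering by product sets. Product structure alone does not force a loss. For
instance, Kuang and Wang \cite{kuang} cover $\mathbb Z_3^t$ by translates of
$\{0,1\}^t$ with density less than $2$.

The idea is as follows. We split the words of the small graph into cosets of a
subspace. A nearly optimal RDSS code fills some cosets except for a small
\emph{hole}, and it makes up for the holes by small \emph{patches} in other
cosets. A covering has three ways to deal with the holes. It can use codes
without holes, but these are smaller. It can fill the holes with patches, but
the patches are shaped so that they must overlap. Or it can vary the position
of the holes, but then it needs nearly as many layers as there are copies of
the small graph.

\section{The proof of the main theorem}\label{sec:proof}

Let $d$ be a sufficiently large integer. Put
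\[
Q=2^d,\quad K=100d,\quad t=KQ,\quad \beta=\frac1Q,\quad \delta=\frac1K,\quad
\epsilon=10^{-7},\quad \rho=\frac{\epsilon Q}{K^2}.
\]
We often use the identities $\delta\beta=1/t$ and $\rho\beta=\epsilon\delta^2$.
The bracket $[\,\cdot\,]$ denotes the indicator of a statement.

Let $\cM$ be the family of subsets of $\{0,\dots,d\}$ of size $1$, $2$ or $3$.
Fix a linear identification of $\ff_2^d$ with $\ff_Q$. For
$x=(x_0,\dots,x_d)\in\ff_2^{d+1}$, define
\[
\bfm(x)=\Big(\prod_{i\in F}x_i\Big)_{F\in\cM}\in\ff_2^{\cM},\qquad
u(x)=(x_0x_1,x_2,\dots,x_d)\in\ff_Q .
\]
Squaring is $\ff_2$-linear, so the bits of $u^3=u\cdot u^2$ are quadratic forms
in the bits of $u$. Hence there is a linear map $\phi_0$ with
$\phi_0(\bfm(x))=(u(x),u(x)^3)$ for all $x$.

Let $U=\ff_2^{\cM}\times\ff_Q^2$, let $\phi:U\to\ff_Q^2$ be the projection, and
let $\mu$ be the uniform probability measure on $U$. Put
\[
\Gamma=\{(u,u^3):u\in\ff_Q\},\qquad
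D_0=\{(\bfm(x),\phi_0(\bfm(x))):x\in\ff_2^{d+1}\}.
\]
A \emph{hole} is a set $\phi^{-1}(\Gamma+w)$ with $w\in\ff_Q^2$. It has measure
$\beta$. A \emph{patch} is a translate of $D_0$. It has $2Q$ elements.

\begin{definition}
A \emph{piece} is a set $T\subseteq U$ together with one of the following
descriptions, which determines its \emph{price} $\kappa(T)$.
\begin{enumerate}
\item[(a)] $T=U\setminus H$ for a hole $H$, and $\kappa(T)=1-\beta+1/t$.
\item[(b)] $T\subseteq D$ for a patch $D$, and
$\kappa(T)=(1+3\delta)\mu(D)-\frac12\mu(D\setminus T)$.
\item[(c)] $T$ is arbitrary, and $\kappa(T)=\frac87\mu(T)$.
\end{enumerate}
Pieces of type (a) are \emph{regular}, and the others are \emph{special}. A
\emph{box} is a Cartesian product of $t$ pieces. Its price is the product of
their prices.
\end{definition}

For $T\subseteq U$, let $\pr(T)$ be the least total price of a family of pieces
covering $T$. This quantity is invariant under translation. If $U$ is embedded
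linearly in a binary vector space and $A$ is a subset of that space, we may
therefore define
\[
\cost(A)=|U|\sum_{v}\pr\big((A+v)\cap U\big),
\]
where $v$ runs over representatives of the cosets of $U$. The cost is monotone
and subadditive. It is unchanged by translations and by further linear
embeddings. Pieces of type (c) give
\begin{equation}\label{eq:wild}
\cost(A)\le\tfrac87|A| .
\end{equation}

Theorem~\ref{thm:main} rests on the next two lemmas.

\begin{lemma}\label{lem:cover}
Every finite family of boxes that covers $U^t$ has total price greater than
$\rho$.
\end{lemma}

\begin{lemma}\label{lem:graph}
There are a directed graph $G_0$ on $n_0=O(d^{14})$ vertices, with $|N(i)|=O(d)$
for all $i$, and a linear embedding of $U$ in $\ff_2^{n_0}$, such that every
RDSS code $I$ for $G_0$ satisfies $\cost(I)\le(1+30/t)\,2^{\rdss_2(G_0)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
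An RDSS code for a disjoint union lies in the product of its projections to the
components, and these projections are RDSS codes. Conversely, a product of RDSS
codes is an RDSS code. So $\rdss_2$ is additive over disjoint unions.

Let $G$ consist of $t$ disjoint copies of $G_0$, and let $\ell=\indx_2(G)$. Then
$(\ff_2^{n_0})^t$ is covered by $2^\ell$ products $I_1\times\dots\times I_t$ of
RDSS codes for $G_0$. The part of such a product that lies in the coset
$(v_1,\dots,v_t)+U^t$ can, after translation, be covered by boxes of total price
$\prod_j\pr((I_j+v_j)\cap U)$. Apply Lemma~\ref{lem:cover} in each coset, and
sum over the cosets. By Lemma~\ref{lem:graph},
\[
\rho\Big(\frac{2^{n_0}}{|U|}\Big)^t
\le\sum_{I_1\times\dots\times I_t}\ \prod_{j=1}^t\frac{\cost(I_j)}{|U|}
\le\frac{2^\ell\,e^{30}\,2^{\rdss_2(G)}}{|U|^t}.
\]
Thus
\begin{equation}\label{eq:gap}
\gap(G)\ge\log_2(e^{-30}\rho)=d-2\log_2d-O(1),
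\end{equation}
and $G$ has at most $C2^dd^{15}$ vertices for an absolute constant $C\ge1$.

Adding a disjoint complete graph on $r\ge1$ vertices does not decrease the gap.
Indeed, $\rdss_2$ grows by $r-1$. To see that $\indx_2$ grows by at least $1$,
fix all the new bits but one. The remaining bit is determined by the codeword.
So one of its two values uses at most half of the codewords, and these give an
index code for the original graph.

For large $n$, take the largest $d$ with $C2^dd^{15}\le n$, and pad $G$ with
isolated vertices. Then $\log_2n-15\log_2\log_2n-O(1)\le d\le\log_2n$, and
\eqref{eq:gap} gives the theorem. For the remaining $n$, take the graph without
edges and enlarge $c_0$.
\end{proof}

\subsection{A potential argument for the proof of Lemma~\ref{lem:cover}}

We need two auxiliary lemmas. The first lists the properties of holes and
patches that matter here. Its last part expresses the fact that patches cannot
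fill a hole without waste.

\begin{lemma}\label{lem:holes}
\begin{enumerate}
\item[(i)] Two distinct holes meet in measure at most $2\beta^2$.
\item[(ii)] Every patch $D$ lies in one hole, and it meets every other hole in
measure at most $3\beta\mu(D)$.
\item[(iii)] For every hole $H$ there is a function
$h_H:U\to[-\frac18,\frac18]$, vanishing outside $H$, such that
$\int h_H\,d\mu=\beta/24$ and $\int_Dh_H\,d\mu=0$ for every patch $D\subseteq H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $(u,u^3)+(v,v^3)=(w_1,w_2)\ne0$. Then $w_1\ne0$ and
$w_1u^2+w_1^2u+w_1^3=w_2$. Hence $|\Gamma\cap(\Gamma+w)|\le2$ for $w\ne0$. (This
is the familiar property behind double-error-correcting BCH codes.) Part (i)
follows.

The map $\phi$ sends $D_0$ onto $\Gamma$. The point $(u,u^3)$ has one preimage
in $D_0$ if the first bit of $u$ is $1$, and three otherwise. So $D_0$ has at
most $6=3\beta|D_0|$ points in any hole other than $\phi^{-1}(\Gamma)$. Part
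(ii) follows by translation.

For $H=\phi^{-1}(\Gamma+w)$ and $\phi(z)=(u,u^3)+w$, let $h_H(z)=\frac18$ if the
first bit of $u$ is $1$, and $h_H(z)=-\frac1{24}$ otherwise. The first case
occurs on one half of $H$, and on one quarter of every patch in $H$. This gives
(iii).
\end{proof}

The second is a variant of the lopsided local lemma \cite{erdosspencer}. Its
proof uses the resampling method of Moser and Tardos \cite{moser}, with a repair
step modeled on the resampling oracles of \cite{harvey} and the forest count of
\cite{achlioptas}. We add ``sleeping'' coordinates, so that two events need not
be linked merely because both forbid small sets in the same coordinate.

Let $U_j$ be finitely many nonempty finite sets, with uniform measures $\mu_j$.
A \emph{clause} $\theta$ specifies a set $S_\theta$ of \emph{pinned} coordinates,
a value $v_{\theta j}\in U_j$ for each $j\in S_\theta$, and a set
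$B_{\theta j}\subseteq U_j$ for each $j\notin S_\theta$. A point $z$
\emph{satisfies} $\theta$ if $z_j=v_{\theta j}$ for all $j\in S_\theta$ and
$z_j\notin B_{\theta j}$ for all $j\notin S_\theta$. Two clauses are
\emph{linked}, written $\theta\sim\theta'$, if they are equal, or they pin a
common coordinate, or for some $j$ we have $v_{\theta j}\in B_{\theta'j}$ or
$v_{\theta'j}\in B_{\theta j}$.

\begin{lemma}\label{lem:local}
Let $0<b\le\gamma<1$, and consider a finite family of clauses with
$\mu_j(B_{\theta j})\le b$ throughout. Put
\[
q_\theta=\prod_{j\in S_\theta}\mu_j(v_{\theta j})
\prod_{j\notin S_\theta}\big(1-(1-\gamma)\mu_j(B_{\theta j})\big).
\]
Suppose that numbers $x_\theta\ge0$ satisfy
\[
x_\theta\ge e\,q_\theta\exp\Big(\sum_{\theta'\sim\theta}x_{\theta'}\Big)
\quad\text{for all }\theta,\qquad
b\Big(1+\sum_\theta x_\theta\Big)\le\gamma .
\]
Then some point of $\prod_jU_j$ satisfies no clause.
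\end{lemma}

\begin{proof}
We run a random process for at most $s_0=1+\lfloor\sum_\theta x_\theta\rfloor$
steps. Each coordinate $j$ has a value $z_j$ and is either asleep or awake. Let
$\pi_{j,a}$ be the law under which $z_j$ is distributed as $\mu_j$ and,
independently, $j$ is asleep with probability $a$. We start from
$\prod_j\pi_{j,\gamma}$, and keep numbers $a_j$ that are initially $\gamma$.

Say that $\theta$ \emph{holds} if $z_j=v_{\theta j}$ for all $j\in S_\theta$,
and no awake $j\notin S_\theta$ has $z_j\in B_{\theta j}$. If no clause holds,
we stop, and then $z$ satisfies no clause. Otherwise we take the first clause
$\theta$ that holds, in a fixed order, and repair it independently in each
coordinate.
\begin{itemize}
\item If $j\in S_\theta$, redraw $z_j$ from $\mu_j$ and change nothing else.
\item If $j\notin S_\theta$, put $y=(1-a_j)\mu_j(B_{\theta j})$. If $j$ is asleep,
then with probability $y/a_j$ wake it and draw $z_j$ uniformly from
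$B_{\theta j}$. In all cases replace $a_j$ by $a_j'=(a_j-y)/(1-y)$.
\end{itemize}
We have $a_j-b\le a_j'\le a_j$ and $s_0b\le\gamma$. So $b\le a_j\le\gamma$
before each step, and the repair is well defined. The numbers $a_j$ depend only
on the sequence of clauses repaired.

Restrict $\pi_{j,a_j}$ to the condition that $\theta$ imposes on coordinate $j$
in order to hold, and apply the repair. The resulting measure is
$\mu_j(v_{\theta j})\pi_{j,a_j}$ if $j\in S_\theta$. If $j\notin S_\theta$, it
has awake part $(1-a_j)\mu_j$ and asleep part $(a_j-y)\mu_j$, so it equals
$(1-y)\pi_{j,a_j'}$. By induction, the law of the state after $s$ steps,
restricted to the event that the repaired clauses were
$\theta_1,\dots,\theta_s$, is pointwise at most
$q_{\theta_1}\cdots q_{\theta_s}\prod_j\pi_{j,a_j}$. In particular that event
has probability at most $q_{\theta_1}\cdots q_{\theta_s}$.

Next, if repairing $\theta$ makes $\theta'$ start to hold, then
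$\theta'\sim\theta$. To see this, take a coordinate $j$ at which the condition
of $\theta'$ turns from false to true. If $j\in S_\theta$, then
$j\in S_{\theta'}$ or $v_{\theta j}\in B_{\theta'j}$. If $j\notin S_\theta$, then
$j$ was asleep, so $j\in S_{\theta'}$ and $v_{\theta'j}\in B_{\theta j}$.

Given a run $\theta_1,\dots,\theta_{s_0}$, form a forest whose nodes are the
steps, labeled by their clauses. The parent of step $s$ is the last step $s'<s$
such that $\theta_{s'}=\theta_s$ or $\theta_s$ did not hold just before step
$s'$. If there is no such step, $s$ is a root. The label of a child is linked to
that of its parent. Siblings have distinct labels, and so do the roots.

The labeled forest determines the run. Indeed, suppose that the nodes of steps
$1,\dots,s-1$ have been identified. Consider the remaining nodes that are roots
or have an identified parent. Their labels are distinct and all hold just before
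step $s$, and step $s$ is one of them. So it is the one whose label comes first.

Give a node labeled $\theta$ the weight $eq_\theta$, and a forest the product of
its node weights. Consider the trees with root $\theta$ in which siblings have
distinct labels, each linked to the label of the parent. By induction on the
depth their total weight is at most $x_\theta$, because
$eq_\theta\prod_{\theta'\sim\theta}(1+x_{\theta'})\le x_\theta$. The process
therefore makes $s_0$ steps with probability at most
$e^{-s_0}\prod_\theta(1+x_\theta)<1$. With positive probability it stops earlier.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let boxes $T_{c1}\times\dots\times T_{ct}$, indexed by $c$, have total price at
most $\rho$. When $T_{cj}$ is regular, write $T_{cj}=U\setminus H_{cj}$. We find
an uncovered point. To do so we restrict the coordinates so as to minimize a
potential, in the spirit of Erd\H{o}s and Selfridge \cite{erdosselfridge}, and
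then apply Lemma~\ref{lem:local}.

\smallskip\noindent\emph{Step 1: weights in one coordinate.}
Let $J=\lfloor Q/(4K)\rfloor$, so that $J\ge Q/(5K)$ and $J\beta\le\delta/4$. A
coordinate is either \emph{fixed} to a value $v\in U$, or \emph{open} with an
ordered list $L$ of at most $J$ distinct holes.

For a list $L$, let $Z$ be the union of its holes, and let $\mu_L$ be the uniform
measure on $U\setminus Z$. For $v\in Z$ put $h(v)=h_H(v)$, where $H$ is the first
hole of $L$ that contains $v$. Put $h=0$ outside $Z$. Write
\[
h(T)=\int_Th\,d\mu,\qquad \nu(T)=\mu(T\cap Z)+h(T).
\]
So $\nu$ is a measure on $Z$ with density between $\frac78$ and $\frac98$. For
all holes $H$ and patches $D$,
\begin{equation}\label{eq:list}
\mu(Z)\le\nu(U)\le\frac\delta2,\qquad
h(H)\ge\frac\beta{24}[H\in L]-\frac1{2t},\qquad
h(D)\le\delta\mu(D).
\end{equation}
These follow from Lemma~\ref{lem:holes}. Each listed hole contributes at least
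$\beta/24-J\beta^2/4\ge0$ to $h(U)$, and $\nu(U)\le\frac98J\beta$. On a hole $H$,
the functions $h$ and $[H\in L]h_H$ differ by at most $\frac14$, and they differ
only inside the other listed holes. Those holes cover measure at most
$2J\beta^2\le1/(2t)$ of $H$, and at most $3J\beta\mu(D)\le\delta\mu(D)$ of a
patch $D\subseteq H$.

The \emph{weight} $w(T)$ of a piece $T$ is $[v\in T]$ if the coordinate is fixed
to $v$. If the coordinate is open, it is
\[
w(T)=\frac{\kappa(T)-\nu(T)-\frac\beta{48}[H\in L]}{1-\nu(U)}
\quad\text{for regular }T=U\setminus H,\qquad
w(T)=\frac{\kappa(T)-(1+\delta)\nu(T)}{1-\nu(U)}
\quad\text{for special }T .
\]
For the empty list the weight is the price. We claim that, in an open coordinate,
\begin{equation}\label{eq:weights}
w(T)\ge
\begin{cases}
1+\beta/48 & \text{if $T=U\setminus H$ is regular and $H\in L$},\\
\mu_L(T) & \text{if $T=U\setminus H$ is regular and $H\notin L$},\\
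(1+\delta)\mu_L(T) & \text{if $T$ is special}.
\end{cases}
\end{equation}
For regular $T$, \eqref{eq:list} shows that the numerator of $w(T)$ is at least
\[
1-\nu(U)-\mu(H\setminus Z)+\frac1{2t}+\frac\beta{48}[H\in L].
\]
This gives the first case. Since $\nu(U)\mu(H\setminus Z)\le1/(2t)$, it also
gives $w(T)\ge1-\mu(H\setminus Z)\ge\mu_L(T)$.

For special $T$ we have $\kappa(T)\ge(1+\delta)(\mu(T)+h(T))$. For type (c) the
reason is that $\frac98(1+\delta)\le\frac87$. For type (b) it is that
$\mu(T)+h(T)\le(1+\delta)\mu(D)-\frac78\mu(D\setminus T)$, by \eqref{eq:list}. So
the numerator of $w(T)$ is at least $(1+\delta)\mu(T\setminus Z)$, while the
denominator is at most $1-\mu(Z)$. This proves \eqref{eq:weights}.

We use two random moves on an open coordinate. Neither increases the expected
weight of any piece.

To \emph{fix} the coordinate, draw its value from $\mu_L$. The expected new
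weight of $T$ is $\mu_L(T)$. For special $T$, the expected decrease is at least
$\delta\mu_L(T)$.

If $|L|<J$, we can also \emph{query} a hole $H\notin L$. Let $L'$ be $L$ followed
by $H$, and let $\nu'$ be its measure, which agrees with $\nu$ on $Z$. For each
$v\in H\setminus Z$, fix the coordinate to $v$ with probability
$\nu'(v)/(1-\nu(U))$. With the remaining probability $(1-\nu'(U))/(1-\nu(U))$,
leave it open with list $L'$. Substituting in the definition of $w$, we find the
following expected changes. The weight of the regular piece $U\setminus H$
decreases by at least $\beta/48$. The weights of the other regular pieces are
unchanged. The weight of a special piece $T$ decreases by
\[
\delta\,\frac{\nu'(T)-\nu(T)}{1-\nu(U)}\ge\frac\delta2\,\mu_L(T\cap H).
\]

\smallskip\noindent\emph{Step 2: a state of least potential.}
Give each of the $t$ coordinates a state as in Step~1, with weight function
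$w_j$. Let $\eta_j=1$ if $j$ is fixed, and $\eta_j=|L_j|/J$ if $j$ is open with
list $L_j$. Define
\[
\Phi=\sum_c\prod_{j=1}^tw_j(T_{cj})+\frac{2\rho}t\sum_{j=1}^t\eta_j .
\]
There are finitely many choices of states. Take one that minimizes $\Phi$ and,
subject to this, has the most fixed coordinates. Comparison with the empty lists
gives $\Phi\le\rho$, so at least $t/2$ coordinates are open. No list has length
$J$, since fixing that coordinate would not increase the expectation of $\Phi$.

Let $\mu_j$ be $\mu_{L_j}$ if $j$ is open, and the point mass at its value if $j$
is fixed. Let $k_c$ be the number of open $j$ for which $T_{cj}$ is special. Put
\[
p_c=(1+\delta)^{k_c}\prod_j\mu_j(T_{cj}).
\]
We look for a point in the support of $\prod_j\mu_j$, so we discard the boxes
with $p_c=0$. By \eqref{eq:weights}, the factor that coordinate $j$ contributes
to $p_c$ is at most $w_j(T_{cj})$. In particular $\sum_cp_c\le\rho$.

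Fixing a coordinate raises the second term of $\Phi$ by at most $2\rho/t$. A
query raises the expectation of $\eta_j$ by at most $1/J+2\beta\le2/J$, and so
raises that of the second term by at most $4\rho/(tJ)\le20\epsilon\delta/t$. By
minimality, the expected decrease of the first term is no larger than these
amounts. The first term is linear in the weights of coordinate $j$. So Step~1
gives, for every open $j$ and every hole $H\notin L_j$,
\begin{align}
\sum_{c:\,T_{cj}\text{ special}}p_c&\le4\epsilon\delta^2,\label{eq:L1}\\
\sum_{c:\,T_{cj}\text{ special}}p_c\,\mu_j(H\mid T_{cj})&\le80\epsilon/t,
\label{eq:L2}\\
\sum_{c:\,T_{cj}\text{ regular},\ H_{cj}=H}p_c&\le960\epsilon\delta^2 .
\label{eq:L3}
\end{align}

Every remaining box has, in some open coordinate, a special piece or an unlisted
hole. Otherwise its term in $\Phi$ would be at least
$(1+\beta/48)^{t/2}\ge e^{K/100}=e^d>\rho$. Hence \eqref{eq:L1} and \eqref{eq:L3}
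give
\begin{equation}\label{eq:L4}
p_c\le960\epsilon\delta^2\quad\text{for all }c .
\end{equation}

\smallskip\noindent\emph{Step 3: an uncovered point.}
For open $j$, let $U_j$ be the support of $\mu_j$. The \emph{load} of $v\in U_j$
is the sum of $p_c$ over the boxes for which $T_{cj}$ is regular and
$v\in H_{cj}$. Call $v$ \emph{heavy} if its load exceeds $1000\epsilon\delta$.
For $H\notin L_j$, \eqref{eq:L3} and Lemma~\ref{lem:holes}(i) show that the
$\mu$-integral of the load over $H\cap U_j$ is at most
\[
960\epsilon\delta^2\beta+2\beta^2\rho=962\epsilon\delta^2\beta .
\]
So the heavy points of $H$ have $\mu$-measure at most $1/t$, and $\mu_j$-measure
at most $2/t$. For regular $T_{cj}$, let $B_{cj}$ be the set of points of
$H_{cj}\cap U_j$ that are not heavy. It is empty if $H_{cj}\in L_j$. We have
$\mu_j(B_{cj})\le\mu_j(H_{cj})\le2\beta$, and
\begin{equation}\label{eq:trim}
1-(1-\delta)\mu_j(B_{cj})\le\mu_j(T_{cj})+4/t\le(1+5/t)\,\mu_j(T_{cj}).
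\end{equation}

From each box $c$ we make clauses on the open coordinates. Pin every special
coordinate $j$ to a value in $T_{cj}\cap U_j$, in all possible ways, and use the
sets $B_{cj}$ in the regular coordinates. Divide $p_c$ equally among these
clauses, and call the shares $p_\theta$. Every point of box $c$ in the support of
$\prod_j\mu_j$ satisfies one of these clauses.

Take $b=2\beta$, $\gamma=\delta$ and $x_\theta=e^7p_\theta$ in
Lemma~\ref{lem:local}. Let $\theta$ have $k$ pinned coordinates. By
\eqref{eq:trim}, $q_\theta\le e^5(1+\delta)^{-k}p_\theta$. The contributions to
$\sum_{\theta'\sim\theta}p_{\theta'}$ are as follows.
\begin{itemize}
\item The clause $\theta$ itself contributes at most $960\epsilon\delta^2$, by
\eqref{eq:L4}.
\item The clauses that share a pinned coordinate with $\theta$ contribute at most
$4\epsilon\delta^2k$, by \eqref{eq:L1}.
\item The clauses with $v_{\theta j}\in B_{\theta'j}$ for some $j$ contribute at
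most $1000\epsilon\delta k$, since such a $v_{\theta j}$ is not heavy.
\item The clauses with $v_{\theta'j}\in B_{\theta j}$ for some $j$ contribute at
most $80\epsilon$, by \eqref{eq:L2}.
\end{itemize}
Hence $\sum_{\theta'\sim\theta}x_{\theta'}\le1040e^7\epsilon(1+\delta k)\le
1+k\ln(1+\delta)$. This is enough for the first hypothesis of
Lemma~\ref{lem:local}. The second holds because
$2\beta(1+e^7\rho)=2\beta+2e^7\epsilon\delta^2\le\delta$. The point given by that
lemma, together with the fixed values, lies in no box.
\end{proof}

\subsection{A construction for the proof of Lemma~\ref{lem:graph}}

We reach $G_0$ in three stages. We first describe the desired codes by forbidding
certain differences. We then enforce these conditions by recovery rules, allowing
several rules for one bit. Finally we pass to one rule for each bit.

For a $3$-set $F\in\cM$ and $y\in\ff_2^{\cM}$, let $y|_F\in\ff_2^7$ consist of the
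coordinates indexed by the nonempty subsets of $F$. Let $P\subseteq\ff_2^7$ be
the set of the eight values of $\bfm(x)|_F$. Put
\[
\Lambda=\{(y,w)\in U:\ w=\phi_0(y),\ \text{and}\ y|_F\in P+P\text{ for every
$3$-set }F\}.
\]
Clearly $D_0+D_0\subseteq\Lambda$. These local conditions are enough to recognize
patches.

\begin{lemma}\label{lem:patch}
If $T\subseteq U$, $T+T\subseteq\Lambda$ and $|T|>Q$, then $T$ lies in a patch.
\end{lemma}

\begin{proof}
Translate so that $0\in T$. For $(y,w)\in U$ write
$x=(y_{\{0\}},\dots,y_{\{d\}})$. A point of $P$ is determined by its three
singleton coordinates, so the only element of $\Lambda$ with $x=0$ is $0$. Thus
$x$ is injective on $T$, and takes more than half of its $2^{d+1}$ possible
values. On $T$, any three bits of $x$ therefore take at least five joint values,
and any two bits take at least three.

The points of $P$ are affinely independent, because the multilinear monomials
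form a basis for the functions on $\ff_2^3$. So the nonzero elements of $P+P$
correspond to the edges of the complete graph on $P$, and two of them have their
sum in $P+P$ only if the edges meet. For each $3$-set $F$, the nonzero vectors
$y|_F$ coming from $T$ give at least four pairwise meeting edges. Such edges have
a common endpoint. Hence there is $a^F\in\ff_2^F$ such that, on $T$,
\[
y_{F'}=\prod_{i\in F'}(x_i+a^F_i)+\prod_{i\in F'}a^F_i
\qquad(\emptyset\ne F'\subseteq F).
\]
In particular $y_{\{i,j\}}=x_ix_j+a^F_jx_i+a^F_ix_j$. The values of $(x_i,x_j)$
span $\ff_2^2$, so $a_i^F$ is the same for all $F\supseteq\{i,j\}$. Any two pairs
containing $i$ lie in a common $3$-set, so $a_i=a_i^F$ does not depend on $F$.
Thus $y=\bfm(x+a)+\bfm(a)$ and $w=\phi_0(y)$ on $T$, as required.
\end{proof}

Let $W$ be the least power of $2$ with $W\ge t$. Let $E$ and $E'$ be binary
coordinate spaces with $|E|=W$ and $|E'|=4W|U|/Q^2$, so that
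$|E'|\mu(D_0)=8\beta W$. Put $X=\ff_2\times E\times E'\times U$. A vector
$(\lambda,r,s,z)\in X$ is \emph{forbidden} in each of the following cases:
\[
\begin{array}{ll}
\text{(F1)}\quad\lambda=0,\ r\ne0,\ s\ne0;\qquad &
\text{(F2)}\quad\lambda=0,\ s\ne0,\ z\notin\Lambda;\\[2pt]
\text{(F3)}\quad\lambda=1,\ r=0; &
\text{(F4)}\quad\lambda=1,\ \phi(z)=0.
\end{array}
\]
A subset of $X$ is \emph{admissible} if no difference of two of its elements is
forbidden. Let $\alpha_0$ be the largest size of an admissible set. We embed $U$
in $X$ as the last factor.

\begin{lemma}\label{lem:adm}
Every admissible set $A$ has $\cost(A)\le(1+28/t)\alpha_0$.
\end{lemma}

\begin{proof}
The set
\[
\{(0,r,0,z):r\ne0,\ \phi(z)\notin\Gamma\}\ \cup\ \{(1,0,s,z):s\in E',\ z\in D_0\}
\]
is admissible. Hence $\alpha_0\ge W|U|(1+7\beta-1/t)$. It suffices to prove that
the normalized cost $\cost(A)/(W|U|)$ is at most $1+7\beta+27/t$.

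Split $A$ into two parts according to $\lambda$. By (F1), any two points of a
part agree in $r$ or in $s$. So each part has constant $s$, and we call it a
\emph{row}, or else it has constant $r$, and we call it a \emph{column}. A row
meets at most $W$ cosets of $U$. Note also that
$\pr(U)\le1-\beta+1/t+\frac87\beta\le1+\beta$.

For a column, let $T$ be the set of $z$ that occur in it with at least two values
of $s$. By (F2), $T+T\subseteq\Lambda$. At most $|U|$ points of the column have
$z\notin T$. By \eqref{eq:wild}, the normalized cost of the column is thus at most
\begin{equation}\label{eq:column}
8\beta\,\frac{\pr(T)}{\mu(D_0)}+\frac2t .
\end{equation}
By Lemma~\ref{lem:patch}, there are four cases.

\emph{Two rows.} By (F3) they have no common value of $r$. Together they meet at
most $W$ cosets, and the normalized cost is at most $1+\beta$.

\emph{Two columns.} Each has $|T|\le2Q$, so the normalized cost is at most
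$2(\frac{64}7\beta+2/t)\le1$.

\emph{A row, and a column with $|T|\le Q$.} The normalized cost is at most
$1+\beta+\frac{32}7\beta+2/t$, which is within the bound.

\emph{A row, and a column with $T$ inside a patch $D$.} Let $H$ be the hole
containing $D$, and let $\xi=|D\setminus T|/|D|$. By (F4), every $z$ that occurs
in the row has $\phi(z)\notin\phi(T)$. So it lies in $U\setminus H$ or in
$\phi^{-1}(\phi(D\setminus T))$. The latter set has measure at most $2\xi\beta$.
Price $T$ in \eqref{eq:column} as a piece of type (b). The normalized cost is
then at most
\[
\Big(1-\beta+\frac1t+\frac{16}7\xi\beta\Big)
+8\beta\Big(1+3\delta-\frac\xi2\Big)+\frac2t\le1+7\beta+\frac{27}t .\qedhere
\]
\end{proof}

We next describe the forbidden vectors by subcubes. The space $X$ has dimension
$O(d^3)$. Writing $z=(y,w)$, append as further coordinates the $2d$ bits of
$w+\phi_0(y)$ and all the partial sums that arise in computing them. This embeds
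$X$ in $\ff_2^m$, where $m=O(d^4)$, as the solution set of $O(d^4)$ equations with
three terms each. Let $\cS\subseteq\ff_2^m$ consist of the forbidden vectors and
the vectors outside $X$. Then $\cS$ is a union of $O(d^6)$ subcubes, each fixing
$O(d)$ coordinates. Indeed, the violated equations and (F1) need $O(d^4)$
subcubes, (F2) needs $O(d^6)$, and (F3) and (F4) need one each. The subsets of
$\ff_2^m$ with no difference in $\cS$ are exactly the translates of admissible
sets.

A \emph{rule} on a finite set of bits consists of a \emph{target} bit and a
\emph{recovery set} of other bits. A set of words \emph{obeys} a system of rules
if, on this set, the target of each rule is a function of its recovery set.
Equivalently, no difference of two words \emph{breaks} a rule, that is, equals $1$
on the target and $0$ on the whole recovery set.

\begin{lemma}\label{lem:rules}
There is a system of $O(d^{14})$ rules, with recovery sets of size $O(d)$ and with
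every bit the target of some rule, and there is a linear embedding of $U$ in its
space of words, such that the following holds. Let $\alpha_1$ be the largest size
of a set that obeys the rules, and let $B$ obey them. Then
\begin{enumerate}
\item[(i)] $\cost(B)\le(1+30/t)\alpha_1$;
\item[(ii)] if some bit is constant on $B$, then $|B|\le\frac34\alpha_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be a new set of $R=m+2+\lceil\log_2t\rceil$ points. Take the
auxiliary undirected graph on $\{0,1,\dots,m\}\cup\Omega$ whose edges are all the
pairs that meet $\Omega$. There is one bit for each edge. The rules are of two
kinds.
\begin{itemize}
\item In every triangle, each edge is a target, with the other two edges as its
recovery set.
\item For each subcube $\{y:y_i=0\ (i\in P_0),\ y_i=1\ (i\in P_1)\}$ in the
description of $\cS$, and each ordered pair of distinct $a,b\in\Omega$, the edge
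$ab$ is a target, with recovery set
$\{ia:i\in P_0\cup\{0\}\}\cup\{ib:i\in P_1\}$.
\end{itemize}
There are $O(R^3+d^6R^2)=O(d^{14})$ rules.

For $y\in\ff_2^m$ and $\omega\in\ff_2^\Omega$, label the vertex $0$ by $0$ and the
other vertices by $y$ and $\omega$. Let $\partial(y,\omega)$ be the word that
gives each edge the sum of the labels of its ends. The map $\partial$ is linear
and injective, and we embed $U\subseteq\ff_2^m$ by $z\mapsto\partial(z,0)$. The
word $\partial(y,\omega)$ breaks no triangle rule. It breaks a rule of the second
kind exactly when $\omega_a=0$, $\omega_b=1$ and $y$ lies in the subcube. Thus
\begin{equation}\label{eq:break}
\partial(y,\omega)\text{ breaks a rule}\iff
y\in\cS\text{ and }\omega\text{ is not constant}.
\end{equation}
In particular $\partial(A\times\ff_2^\Omega)$ obeys the rules when $A$ is
admissible. So $\alpha_1\ge2^R\alpha_0$, and $2^{m+2}\le\alpha_1/t$.

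We claim that all but at most $2^{m+2}$ words of $B$ lie in a translate of
$\partial(A\times\ff_2^\Omega)$ for some admissible $A$. The claim gives (i), by
Lemma~\ref{lem:adm} and \eqref{eq:wild}. It also gives (ii), because every bit
takes each value on exactly half of $\partial(A\times\ff_2^\Omega)$.

Fix $a_0\in\Omega$. By the triangle rules, a word of $B$ is determined by its
restriction to the edges inside $\Omega$ and its values on the $m+1$ edges $ia_0$.
If there are at most two such restrictions, then $|B|\le2^{m+2}$ and the claim
holds. So suppose that there are at least three.

We show that every difference of two words of $B$ has even weight on every
triangle. Weight one is excluded by the rules. Every triangle lies in a clique
$\Omega\cup\{i\}$, and $B$ has at least three restrictions to this clique. So a
nonzero difference $\Delta_1$ on the clique belongs to a triple of nonzero
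differences with $\Delta_1+\Delta_2+\Delta_3=0$. Suppose that $\Delta_1$ has
weight three on a triangle $\tau$. Then $\Delta_2$ and $\Delta_3$ have weights $0$
and $3$ on $\tau$, say in this order. By the triangle rules, the edges on which
$\Delta_2$ vanishes define an equivalence relation on the clique. Since
$\Delta_2\ne0$, some vertex is joined to $\tau$ by three edges on which
$\Delta_2=1$. On each of these edges $\Delta_1$ or $\Delta_3$ vanishes, so one of
$\Delta_1,\Delta_3$ vanishes on two of them. That difference has weight one on a
triangle, a contradiction.

A word $\Delta$ of even weight on all triangles equals $\partial(y,\omega)$, where
$\omega_a=\Delta_{0a}$ and $y_i=\Delta_{ia_0}+\omega_{a_0}$. After a translation,
therefore, $B=\partial(B')$ with $B'\subseteq\ff_2^m\times\ff_2^\Omega$. Let $A'$
be the set of $y$ that occur in $B'$ with at least three values of $\omega$. Any
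two elements of $A'$ occur with values of $\omega$ whose difference is not
constant. By \eqref{eq:break}, $A'$ has no difference in $\cS$, so it is a
translate of an admissible set. At most $2^{m+1}$ points of $B'$ have
$y\notin A'$. This proves the claim.
\end{proof}

Reductions from many requests for a message to a single request are known for
network coding \cite{dougherty} and for linear index coding \cite{maleki}. We need
one that controls every nearly optimal nonlinear code.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Number the rules of Lemma~\ref{lem:rules} as $1,\dots,M$. For each bit, arrange
the rules with that target in a cycle, and choose one of them to represent the
bit. Let $i^-$ be the predecessor of rule $i$ in its cycle. Let $N_i$ be the set
of representatives of the bits in the recovery set of rule $i$. The graph $G_0$
has $n_0=3M$ vertices $o_i,a_i,b_i$, with
\[
N(o_i)=\{a_i,b_i\},\qquad N(a_i)=\{b_i,o_{i^-}\},\qquad
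N(b_i)=\{a_i\}\cup\{o_j:j\in N_i\}.
\]
We use the same letters for the stored bits. For a word $x$ of the rule system,
let $\iota(x)\in\ff_2^M$ list the values of the targets of the rules. Put
$\psi(x)=(\iota(x),0,\iota(x))$, in the coordinates $(o,a,b)$. We embed $U$ in
$\ff_2^{n_0}$ through $\psi$.

If $B$ obeys the rules, then the words $(\iota(x),a,a+\iota(x))$, with $x\in B$
and $a\in\ff_2^M$, form an RDSS code. Hence $2^{\rdss_2(G_0)}\ge2^M\alpha_1$. It
remains to show that every RDSS code $I$ has cost at most $(1+30/t)2^M\alpha_1$.

Call a set of vectors $o\in\ff_2^M$ \emph{consistent} if, on this set, each $o_i$
is a function of $o_{i^-}$ and also a function of $o_{N_i}$. The difference of two
vectors in such a set is constant along every cycle. It follows that a consistent
set is a translate of $\iota(B)$, where $B$ is its projection to the
representatives, and that $B$ obeys the rules. So a consistent set has size at
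most $\alpha_1$, and at most $\frac34\alpha_1$ if some $o_i$ is constant on it.

Write the recovery equations of $I$ as
\[
o_i=g_i(a_i,b_i),\qquad a_i=f_i(b_i,o_{i^-}),\qquad b_i=f_i'(a_i,o_{N_i}).
\]
Define the following integers in $\{0,1,2\}$:
\[
\sigma_i(o)=\sum_{v\in\{0,1\}}g_i\big(f_i(v,o_{i^-}),v\big),\qquad
\sigma_i'(o)=\sum_{v\in\{0,1\}}g_i\big(v,f_i'(v,o_{N_i})\big).
\]
We round both at a common threshold. For $\tau\in\{1,2\}^M$, let
\[
O_\tau=\{o:\ o_i=[\sigma_i(o)\ge\tau_i]=[\sigma_i'(o)\ge\tau_i]\text{ for all }i\}.
\]
Each $O_\tau$ is consistent. For a given $o$, the number of pairs $(a_i,b_i)$
satisfying the three equations of index $i$ is at most
$\min\{\sigma_i,\sigma_i'\}$ if $o_i=1$, and at most
$\min\{2-\sigma_i,2-\sigma_i'\}$ if $o_i=0$. In both cases this bound is exactly
the number of values of $\tau_i$ that satisfy the $i$th condition in $O_\tau$.
Multiplying over $i$ and summing over $o$, we get
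\[
|I|\le\sum_\tau|O_\tau| .
\]

Suppose first that, for some $i$ and some value of $\tau_i$, one of the functions
$[\sigma_i\ge\tau_i]$ and $[\sigma_i'\ge\tau_i]$ is constant. Then $o_i$ is
constant on $O_\tau$ for at least half of all $\tau$. So
$|I|\le\frac78\,2^M\alpha_1$, and \eqref{eq:wild} gives $\cost(I)\le2^M\alpha_1$.

Otherwise every $\sigma_i$ and every $\sigma_i'$ takes both values $0$ and $2$.
Then $g_i$ is nonconstant in each argument, for each value of the other argument.
So $g_i(a_i,b_i)=a_i+b_i+c_i$ for a constant $c_i$, and $b=a+o+c$ on $I$. Also,
$\sigma_i$ depends on the single bit $o_{i^-}$, so it never equals $1$. Hence
$o_i=\sigma_i(o)/2$ on $I$, which is a function of $o_{i^-}$. If we fix $a$, then
$o_i=g_i(a_i,f_i'(a_i,o_{N_i}))$ is also a function of $o_{N_i}$. So the words of
$I$ with a given $a$ have a consistent set of vectors $o$, and they form a
translate of $\psi(B)$ for some $B$ that obeys the rules. There are $2^M$ values
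of $a$, and Lemma~\ref{lem:rules}(i) completes the proof.
\end{proof}

\section{Extension to storage codes of a given dimension}\label{sec:ext}

Theorem~\ref{thm:old} also bounds the gap by $\log_2k+O(1)$ when
$\rdss_2(G)=k\ge1$. This form of the bound is asymptotically exact as
$k\to\infty$, whenever $k\le n/2$.

\begin{proposition}
Let $n$ and $k$ be integers with $s=\min\{k,n-k\}\ge3$. There is a directed graph
$G$ on $n$ vertices with $k\le\rdss_2(G)<k+1$ and
\[
\gap(G)\ge\log_2s-17\log_2\log_2s-c_0-1 .
\]
\end{proposition}

\begin{proof}
Take the graph $G'$ of Theorem~\ref{thm:main} on $s-1$ vertices, and let
$k'=\lfloor\rdss_2(G')\rfloor<k$. Add a disjoint complete graph on $k-k'+1$
vertices. The result has at most $s+k\le n$ vertices, and its value of $\rdss_2$
lies in $[k,k+1)$. Pad it with isolated vertices. As shown in the proof of
Theorem~\ref{thm:main}, neither operation decreases the gap.
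\end{proof}

\begin{remark}
Let $G_0$ have $n_0$ vertices and a largest binary RDSS code of size $\alpha$. By
\cite[Thm.~1.1]{alon}, the union of $t$ disjoint copies of $G_0$ has an index code
with $O(tn_0)\,(2^{n_0}/\alpha)^t$ codewords. By \eqref{eq:gap}, our graph $G_0$
needs $\Omega(t/\log^3t)\,(2^{n_0}/\alpha)^t$ codewords, while
$n_0=O(\log^{14}t)$. So the factor $tn_0$ cannot be replaced by $t^{a}n_0^{b}$ for
any constants $a<1$ and $b$. Here $G_0$ grows with $t$, and we make no claim about
copies of one fixed graph.
\end{remark}

\begin{remark}
We have not tried to optimize the coefficient $17$, and we do not know whether the
term of order $\log\log n$ in Theorem~\ref{thm:main} can be removed. The proof of
Lemma~\ref{lem:graph} uses one-way edges. It also uses the fact that a binary
operation on $\ff_2$ that is a bijection in each argument is affine with all
coefficients $1$. For these reasons our argument does not cover undirected graphs
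or alphabets with $q\ge3$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{achlioptas}
D.~Achlioptas and F.~Iliopoulos.
Random walks that find perfect objects and the Lov\'asz local lemma.
{\em J. ACM}, 63(3), 2016. arXiv:1406.0242.

\bibitem{alon}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein.
Broadcasting with side information.
In {\em Proc. FOCS}, pages 823--832, 2008. arXiv:0806.3246.

\bibitem{arbab}
F.~Arbabjolfaei and Y.-H. Kim.
Three stories on a two-sided coin: index coding, locally recoverable distributed
storage, and guessing games on graphs.
arXiv:1511.01050, 2015.

\bibitem{baryossef}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol.
Index coding with side information.
In {\em Proc. FOCS}, pages 197--206, 2006.

\bibitem{dougherty}
R.~Dougherty and K.~Zeger.
Nonreversibility and equivalent constructions of multiple-unicast networks.
{\em IEEE Trans. Inform. Theory}, 52(11), 2006.

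\bibitem{erdosselfridge}
P.~Erd\H{o}s and J.~L. Selfridge.
On a combinatorial game.
{\em J. Combin. Theory Ser. A}, 14:298--301, 1973.

\bibitem{erdosspencer}
P.~Erd\H{o}s and J.~Spencer.
Lopsided Lov\'asz local lemma and Latin transversals.
{\em Discrete Appl. Math.}, 30:151--154, 1991.

\bibitem{gadouleau}
M.~Gadouleau and S.~Riis.
Graph-theoretical constructions for graph entropy and network coding based
communications.
{\em IEEE Trans. Inform. Theory}, 57(10), 2011. arXiv:1010.2619.

\bibitem{gopalan}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin.
On the locality of codeword symbols.
{\em IEEE Trans. Inform. Theory}, 58(11):6925--6934, 2012.

\bibitem{harvey}
N.~Harvey and J.~Vondr\'ak.
An algorithmic proof of the Lov\'asz local lemma via resampling oracles.
In {\em Proc. FOCS}, 2015. arXiv:1504.02044.

\bibitem{kuang}
P.~Kuang and Y.~Wang.
Covering the ternary cube by binary subcubes.
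arXiv:2608.13252, 2026.

\bibitem{lovasz}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
{\em Discrete Math.}, 13(4):383--390, 1975.

\bibitem{maleki}
H.~Maleki, V.~R. Cadambe, and S.~A. Jafar.
Index coding---an interference alignment perspective.
{\em IEEE Trans. Inform. Theory}, 60(9), 2014. arXiv:1205.1483.

\bibitem{maz14}
A.~Mazumdar.
On a duality between recoverable distributed storage and index coding.
In {\em Proc. ISIT}, 2014. arXiv:1401.2672.

\bibitem{maz15}
A.~Mazumdar.
Storage capacity of repairable networks.
{\em IEEE Trans. Inform. Theory}, 61(11), 2015. arXiv:1408.4862.

\bibitem{moser}
R.~A. Moser and G.~Tardos.
A constructive proof of the general Lov\'asz local lemma.
{\em J. ACM}, 57(2), 2010. arXiv:0903.0544.

\bibitem{shanmugam}
K.~Shanmugam and A.~G. Dimakis.
Bounding multiple unicasts through index coding and locally repairable codes.
In {\em Proc. ISIT}, 2014. arXiv:1402.3895.

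\end{thebibliography}
\end{document}
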